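\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\sfix{s_{\mathrm{fix}}}

\begin{document}
\title{Sharp Sobolev error bounds for ReLU neural networks constrained in $\ell_q$ operator norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The product $K$ of the operator norms of the weight matrices bounds the Lipschitz constant of a ReLU network. Approximation rates in $K$ have been studied mainly for the maximum row sum norm, where they suffer from the curse of dimensionality. We treat the $\ell_q$ operator norms with $1<q<\infty$, for targets in $W^{n,p}((0,1)^d)$ and errors in $W^{m,p}$, $m\in\{0,1\}$. At every fixed depth $L\ge3$, the optimal error is $K^{-(n-m)/(s-n)+o(1)}$ for $n<s=1+(d-1)/p+\max\{1/p,1/q,1/2\}$. If the depth may grow and $1/p+1/q\ge1/2$, then $s$ drops to $1+d/p$, which is its value for the class of all $K$-Lipschitz functions. The change occurs at depth of order $\log K$. Thus, for $1<q\le2$, constraining each layer costs at most a logarithmic factor in the rate, compared with constraining the true Lipschitz constant. Nevertheless, we prove that networks of norm one are dense in the $1$-Lipschitz functions only when $q=2$.
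\end{abstract}

\section{Introduction}

The approximation power of ReLU neural networks is well understood when a network is measured by its width, depth or number of weights \cite{Yar,Lu}. For over-parameterized models, the size of the weights matters more than their number. A standard measure of this size is the product of the operator norms of the weight matrices. It bounds the Lipschitz constant, enters generalization estimates \cite{BFT}, and can be controlled layer by layer during training \cite{Miy,Gouk}.

This product can greatly exceed the Lipschitz constant. For the maximum row sum norm, Huster, Chiang and Chadha \cite{Hus} showed that it also bounds the total variation of the derivative along lines, at every depth. One would therefore like to know how much approximation power the layerwise constraint gives away, and how the loss depends on the depth and on the matrix norm. We study this question for the operator norms on $\ell_q$. The row sum norm is the case $q=\infty$, and the spectral norm is the case $q=2$.

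Most known rates for smoothness $n$ and error in $W^{m,p}$ can be written as $K^{-(n-m)/(s-n)}$, where $K$ is the bound on the product. We call $s$ the \emph{critical smoothness}. For $q=\infty$ and uniform approximation, Jiao, Wang and Yang \cite{JWY} proved the upper bound $K^{-n/(d+1)}$ and a lower bound which forces $s\ge d/2$ at fixed depth. Yang and Zhou \cite{YZ} obtained $s=(d+3)/2$ with one hidden layer, and Maiale \cite{Mai} lowered this by $(d-1)/(4d+2)$ with two. Li and Yang \cite{LY} turned to the $W^{1,p}$-norm, which is the relevant one for elliptic equations. They obtained $s=(d+3)/2$ for shallow networks and $p\ge2$, and the rate $K^{-(n-1)/(d+d/p+1)}$ for deep networks. They also asked whether deep networks can do better. Their constraint is formulated for a general matrix norm, but their analysis is for $q=\infty$.

For $q=2$, Shi et al.\ \cite{Shi} approximate H\"older functions of smoothness $n>d/2+1$ with bounded width and a bounded split version of the spectral norm product. Anil, Lucas and Grosse \cite{ALG} asked whether spectrally constrained networks with sorting activations can approximate all $1$-Lipschitz functions. This was recently confirmed by Murari, Furuya and Sch\"onlieb \cite{MFS}, and Goujon \cite{Gou} proved the same for ReLU, without bounds on width or depth. For general $q$, Neumayer et al.\ \cite{Neu} showed that ReLU networks of norm one cannot represent $|x|$ exactly when $q>1$. They ruled out approximation only for $q=\infty$.

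In this paper, we consider the class $\mathcal{NN}_q(W,L,K)$ of ReLU networks with width $W$, depth $L$ and $\prod_{\ell=0}^L\|A_\ell\|_q\le K$. Our contributions are the following.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Let $1<q<\infty$ and $1/p+1/q\ge1/2$. When the depth is unrestricted, the critical smoothness is
\[
s_\infty=1+\frac dp .
\]
No class of $K$-Lipschitz functions can do better. The result covers every $p$ when $q\le2$. In that case, in any dimension, Lipschitz functions are approximated uniformly with error $\exp(-cK^{q/2})$, and a bounded $K$ gives arbitrary accuracy in $W^{1,\infty}$ on every H\"older ball of smoothness $n>1$.

\item Let $1<q<\infty$ and $1\le p\le\infty$. At every fixed depth $L\ge3$, the critical smoothness is
\[
\sfix=1+\frac{d-1}p+\max\Big\{\frac1p,\frac1q,\frac12\Big\}.
\]
For $p=\infty$, it is less than $2$ and does not depend on $d$, in contrast with the bound $s\ge d/2$ for $q=\infty$. The passage from $\sfix$ to $s_\infty$ takes place at depth of order $\log K$.

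\item For every $q\in[1,\infty]$ with $q\ne2$, there is an explicit $\gamma_q>1$ such that $|x|$ is not a uniform limit of networks of norm $K<\gamma_q$, whatever their width and depth. Together with \cite{Gou}, this shows that networks of norm one are universal for $1$-Lipschitz functions if and only if $q=2$.
\end{enumerate}

The upper bounds combine two constructions. The first is a deep univariate network that cuts a ramp into $M$ pieces. It restores the same auxiliary neurons in every layer, so that their cost is shared among the layers. Its analysis adapts classical ideas from the theory of square functions: telescoping a uniform convexity inequality \cite{Pis}, using a maximal function when $q<2$ \cite[Chapter IV]{Ste}, and the dyadic chaining of Rademacher and Menshov. The second construction passes from one variable to $d$ variables at the price of a constant factor and two layers. It labels the cells of a grid by random signs of limited independence, in the manner of tabulation hashing with derived characters \cite{TZ}. The lower bounds propagate a seminorm through the layers, as in \cite{Hus}. At fixed depth, we use a fractional Sobolev seminorm and the truncation theorem of Bourdaud, Meyer and Oswald \cite{BM,Osw}.

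Section \ref{sec:main} gives the definitions and the main theorems. The upper bounds are proved in Section \ref{sec:upper}, the matching lower bounds in Section \ref{sec:lower}, and the failure of universality in Section \ref{sec:unit}. Section \ref{sec:concl} lists what remains open. The Appendix collects auxiliary lemmas and the results we quote.

\subsection{Notation}

We write $\Omega=(0,1)^d$, $a_+=\sigma(a)=\max\{a,0\}$, and $q'$ for the conjugate exponent of $q$. For a vector $x$, $\|x\|_q$ is its $\ell_q$-norm. For a matrix $A$, we set $\|A\|_q=\sup_{\|x\|_q\le1}\|Ax\|_q$. The cardinality of a set $S$ is $|S|$. Expectation on a finite probability space $\Xi$ is denoted by $\EE$. Positive constants $c,C$ may change from line to line. They depend only on $d,n,p,q$ and on auxiliary exponents ($s$, $t$ or $\delta$) when these occur.

\section{Approximation rates for operator norm constrained neural networks}\label{sec:main}

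A ReLU network of depth $L\ge1$ is a function $\phi$ of the form
\begin{equation}\label{eq:net}
\phi_0(x)=x,\qquad \phi_{\ell+1}(x)=\sigma(A_\ell\phi_\ell(x)+b_\ell)\quad(0\le\ell<L),\qquad \phi(x)=A_L\phi_L(x)+b_L,
\end{equation}
where $\sigma$ acts on each coordinate. Its width is the largest dimension of $\phi_1,\dots,\phi_L$. We denote by $\mathcal{NN}_q(W,L,K)$ the set of networks $\phi:\RR^d\to\RR$ of width at most $W$ and depth at most $L$ such that
\begin{equation}\label{eq:constraint}
\prod_{\ell=0}^L\|A_\ell\|_q\le K .
\end{equation}
Such a network satisfies $|\phi(x)-\phi(y)|\le K\|x-y\|_q$. As in \cite{ALG,Neu}, the biases are free. Remark \ref{rem:bias} treats the constraint of \cite{JWY,LY}, which includes them.

\begin{definition}
Let $1\le p\le\infty$, $m\in\{0,1\}$, and let $n>m$ be real. For non-integer $n$, $W^{n,p}(\Omega)$ is the Sobolev--Slobodeckij space, which is the H\"older space when $p=\infty$. Let $\mathcal F_{d,n,p}$ be the unit ball of $W^{n,p}(\Omega)$, and let $W^{0,p}=L^p$. We define
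\[
\cE(L,K):=\sup_{f\in\mathcal F_{d,n,p}}\ \inf_{W\in\NN}\ \inf_{\phi\in\mathcal{NN}_q(W,L,K)}\|f-\phi\|_{W^{m,p}(\Omega)} .
\]
For $L=\infty$, networks of every finite depth are allowed.
\end{definition}

The exponents $s_\infty$ and $\sfix$ are those of the introduction. For $K\ge2$, put
\[
\mathcal R_{s,\beta}(K):=
\begin{cases}
\big(K/(\log K)^{\beta}\big)^{-\frac{n-m}{s-n}}, & n<s,\\
\exp\big(-cK^{1/(1+\beta)}\big), & n=s,\\
0, & n>s.
\end{cases}
\]
Our first theorem concerns networks whose depth may grow.

\begin{theorem}\label{thm:deep}
Let $1<q<\infty$ and $1/p+1/q\ge1/2$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Put $\beta=2/q-1$ if $p=\infty$, $\beta=1$ if $p<\infty$ and $1/p+1/q=1/2$, and $\beta=0$ otherwise. Then, for $K\ge C$,
\[
\cE(\infty,K)\le C\,\mathcal R_{s_\infty,\beta}(K).
\]
\item Let $s>s_\infty$ and $0<\epsilon<1/2$. Then $\cE(L,K)\le\epsilon$ whenever
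\[
L\ge C\log(1/\epsilon)\quad\text{and}\quad K\ge C\epsilon^{-\frac{(s-n)_+}{n-m}} .
\]
\item If $n<s_\infty$, then $\cE(\infty,K)\ge cK^{-\frac{n-m}{s_\infty-n}}$ for all $K\ge1$.
\end{enumerate}
\end{theorem}

The second theorem determines the exponent at bounded depth, with no relation between $p$ and $q$.

\begin{theorem}\label{thm:fixed}
Let $1<q<\infty$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Put $\beta=1$ if $p=\min\{q,2\}$, and $\beta=0$ otherwise. Then, for $L\ge3$ and $K\ge C$,
\[
\cE(L,K)\le C\,\mathcal R_{\sfix,\beta}(K).
\]
\item If $n<s<\sfix$, then $\cE(L,K)\ge c\,(C^LK)^{-\frac{n-m}{s-n}}$ for all $L\in\NN$ and $K\ge1$.
\end{enumerate}
\end{theorem}

In all the upper bounds, the networks that we construct for accuracy $\epsilon$ have width at most $C\epsilon^{-C}$. In Theorem \ref{thm:deep}(1), their depth is at most $C\epsilon^{-1/(n-m)}$.

The third theorem shows that, for $q\ne2$, some loss in the norm cannot be removed by depth.

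\begin{theorem}\label{thm:unit}
Let $1\le q\le\infty$, $q\ne2$, and $r=\min\{q,q'\}$. Then
\[
\gamma_q:=\sup_{0<\lambda<1}\frac{\big(2^{r-1}(\lambda+\lambda^{r-1})+(1-\lambda)^r\big)^{1/r}}{1+\lambda}>1 .
\]
For $f(x)=|x_1-\frac12|$, all $W,L,K$ and all $\phi\in\mathcal{NN}_q(W,L,K)$, we have
\[
\|f-\phi\|_{L^\infty(\Omega)}\ge\frac14\Big(1-\frac K{\gamma_q}\Big).
\]
The same holds if $\sigma$ is replaced by any nondecreasing $1$-Lipschitz activation function.
\end{theorem}

We now compare these results. First, let $p=\infty$ and let $n\ge2$ be an integer, as in \cite{LY}. Since $\sfix<2$, three hidden layers and a bounded $K$ give arbitrary accuracy in $W^{1,\infty}$, for every $d$ and every $1<q<\infty$. For $q=\infty$ and $d>2n$, this is impossible even in $L^\infty$ \cite{JWY}. The dependence on $q$ is an effect of depth. With one hidden layer, H\"older's inequality and a rescaling of the neurons show that all $q$ give the same class, up to a factor in $K$ depending on $d$.

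Second, $\sfix>s_\infty$ exactly when $p>\min\{q,2\}$. Suppose that this holds and that $1/p+1/q\ge1/2$. If $n<s_\infty$, the two theorems give
\[
\cE(L,K)=
\begin{cases}
K^{-\frac{n-m}{\sfix-n}+o(1)}, & 3\le L=o(\log K),\\[2pt]
K^{-\frac{n-m}{s_\infty-n}+o(1)}, & L/\log K\to\infty,
\end{cases}
\qquad\text{as }K\to\infty.
\]
If $s_\infty<n<\sfix$ and $K$ is a sufficiently large constant, they show that depth of order $\log(1/\epsilon)$ is necessary and sufficient for accuracy $\epsilon$.

\begin{remark}\label{rem:gap}
We do not determine the critical smoothness at unrestricted depth when $1/p+1/q<1/2$. In that range, our proofs place it between $s_\infty$ and $\sfix-1/q$.
\end{remark}

\section{Proof of the upper bounds in Theorems \ref{thm:deep} and \ref{thm:fixed}}\label{sec:upper}

We first construct univariate networks, then approximate sums of B-splines at a single scale, and finally add up the scales. Throughout this section, $1<q<\infty$,
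\[
\bar q:=\max\{q,2\},\qquad \tau:=\Big(\frac12-\frac1q\Big)_+,\qquad \alpha:=\Big(\frac2q-1\Big)_+,
\]
and $\kappa\ge\max\{q,q'\}$ is a fixed even integer. Note that $\tau+1/q=\max\{1/q,1/2\}$.

A \emph{weighted space} is a space $\RR^I$, with $I$ finite, normed by $(\sum_iw_i|z_i|^q)^{1/q}$ with all $w_i>0$. An example is $L^q(\Xi)$. The map $z\mapsto(w_i^{1/q}z_i)_i$ is an isometry onto $\ell_q$ which commutes with $\sigma$. Hence we may let the layers of a network be weighted spaces. The \emph{cost} of a network is the product of the operator norms of its linear maps. Lemma \ref{lem:ops} gives the rules for combining networks.

We begin with the inequality behind the deep construction. Let $M=2^\mu$ with $\mu\in\NN$. Let $\mathcal D$ be the set of the $2M-1$ dyadic intervals $I=[a,b]=[i2^l,(i+1)2^l]\subset[0,M]$, where $0\le l\le\mu$. Put $\lambda_I=1$ if $I$ has length one, and $\lambda_I=1/\mu$ otherwise. For $1\le k\le M$, let $w_k$ be the sum of $\lambda_I$ over the intervals with right endpoint $k$.

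\begin{lemma}\label{lem:scalar}
There is $0<\Lambda_0\le C\mu^\alpha$ such that, for all $x_0,\dots,x_M\in\RR$,
\begin{equation}\label{eq:scalar}
\Lambda_0^{-q}\big\|(x_{k-1}-x_k)_{k=1}^M\big\|_{\bar q}^q+\sum_{I=[a,b]\in\mathcal D}\lambda_I\Big|\frac{x_a+x_b}2\Big|^q\le2|x_0|^q+\sum_{k=1}^Mw_k|x_k|^q .
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta_I=\frac12(|x_a|^q+|x_b|^q)-|\frac12(x_a+x_b)|^q\ge0$. The intervals with left endpoint $0$ have total weight $2$. For $0<k<M$, those with left endpoint $k$ have total weight $w_k$. Hence
\[
\sum_I\lambda_I\frac{|x_a|^q+|x_b|^q}2\le|x_0|^q+\sum_{k=1}^Mw_k|x_k|^q,
\]
and it suffices to prove
\begin{equation}\label{eq:scalar2}
\Lambda_0^{-q}\big\|(x_{k-1}-x_k)_k\big\|_{\bar q}^q\le|x_0|^q+\sum_I\lambda_I\delta_I .
\end{equation}
If $q\ge2$, Clarkson's inequality gives $\delta_I\ge2^{-q}|x_a-x_b|^q$. The intervals of length one then yield \eqref{eq:scalar2} with $\Lambda_0=2$.

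Let $q<2$. We may assume that $X:=\max_k|x_k|>0$. Set
\[
Q:=x_0^2+\sum_I\lambda_I(x_a-x_b)^2\ge\big\|(x_{k-1}-x_k)_k\big\|_2^2 .
\]
Each $[0,k]$ is tiled by dyadic intervals of distinct lengths. For these intervals, $\sum1/\lambda_I\le1+\mu^2$. The Cauchy--Schwarz inequality therefore gives $X^2\le(2+\mu^2)Q\le3\mu^2Q$.

The function $|t|^q-\frac12q(q-1)X^{q-2}t^2$ is convex on $[-X,X]$. Thus $\delta_I\ge c_qX^{q-2}(x_a-x_b)^2$, where $c_q=q(q-1)/8$. Also $|x_0|^q\ge X^{q-2}x_0^2$. Since $q-2<0$, we obtain
\[
|x_0|^q+\sum_I\lambda_I\delta_I\ge c_qX^{q-2}Q\ge c_q(3\mu^2)^{q/2-1}Q^{q/2}.
\]
This is \eqref{eq:scalar2} with $\Lambda_0=C\mu^{2/q-1}$.
\end{proof}

Inequality \eqref{eq:scalar} says that a linear contraction can output all the midpoints together with the differences. In the next lemma, a ReLU turns each midpoint back into an input of this contraction, so that it can be used again.

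\begin{lemma}\label{lem:ramp}
Let $M=2^\mu$, $t_0<\dots<t_M$, $y_k(t)=\sigma(t-t_k)$ and $\Delta(t)=(y_{k-1}(t)-y_k(t))_{k=1}^M$. Let $E$ be a weighted space, and let $U:\ell_{\bar q}^M\to E$ be linear with $\|U\|\le1$. Then the map $t\mapsto U\Delta(t)$ is computed on $\RR$
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item by a network of depth $1$, width $M+1$ and cost at most $4M^{1/q}$;
\item by a network of depth $M+1$, width at most $M(3+\dim E)$ and cost at most $C\mu^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use the hidden layer $(y_0,\dots,y_M)$. Its matrix has norm $(M+1)^{1/q}$, and taking differences has norm at most $2$ from $\ell_q$ to $\ell_{\bar q}$.

For (2), we use the identity
\begin{equation}\label{eq:restore}
\sigma\Big(\frac{y_a(t)+y_b(t)}2-\frac{t_b-t_a}2\Big)=y_b(t),\qquad a<b .
\end{equation}
It holds because the argument of $\sigma$ equals $t-t_b$ for $t\ge t_b$ and is nonpositive for $t\le t_b$. Since $\Delta$ is bounded, there is $b_*\in E$ such that $\Lambda_0^{-1}U\Delta(t)+b_*$ has nonnegative coordinates for all $t$. For $0\le\ell\le M$, hidden layer number $\ell+1$ will consist of
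\begin{itemize}
\item $M-\ell$ source neurons, each with weight $2$ and value $y_0(t)$;
\item one neuron for each $I=[a,b]\in\mathcal D$, with weight $\lambda_I$ and value $y_b(t)$;
\item $\ell$ blocks, each a copy of $E$ with value $\Lambda_0^{-1}U\Delta(t)+b_*$.
\end{itemize}
Every neuron of the first layer has the form $\sigma(t-t_k)$, and the total weight is at most $4M$. So the first linear map has norm at most $(4M)^{1/q}$.

We now define the linear map from one hidden layer to the next. Let $z$ be an arbitrary vector in the former. Let $x_0$ be its last source coordinate, and put
\[
x_k=\frac1{w_k}\sum_{I=[a,k]\in\mathcal D}\lambda_Iz_I,\qquad1\le k\le M.
\]
By Jensen's inequality, $\sum_kw_k|x_k|^q\le\sum_I\lambda_I|z_I|^q$. The map copies the other source coordinates and the existing blocks. It sends $(x_a+x_b)/2$ to the neuron $I=[a,b]$, and it sends $\Lambda_0^{-1}U(x_{k-1}-x_k)_k$ to the new block. By Lemma \ref{lem:scalar}, its norm is at most one. We give the neuron $I$ the bias $-(t_b-t_a)/2$ and the new block the bias $b_*$. All other biases are zero. By \eqref{eq:restore}, the next layer has the stated values.

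The output layer averages the $M$ blocks, subtracts $b_*$ and multiplies by $\Lambda_0$. By H\"older's inequality, its linear part has norm at most $\Lambda_0M^{-1/q}$. The total cost is at most $4^{1/q}\Lambda_0$.
\end{proof}

A \emph{hat} is a function $t\mapsto(h-|t-t_*|)_+$ with $h>0$. We next attach random signs to a family of hats. See Lemma \ref{lem:signs} for the notion of $\kappa$-wise independence.

\begin{lemma}\label{lem:hats}
Let $(\theta_\nu)$ be at most $M$ hats whose supports have disjoint interiors, and let $(\zeta_\nu)$ be $\kappa$-wise independent signs on $\Xi$. The map $t\mapsto\sum_\nu\zeta_\nu\theta_\nu(t)\in L^q(\Xi)$ is computed by networks of width at most $CM|\Xi|$ with each of the following bounds:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item depth $1$ and cost $CM^{\tau+1/q}$;
\item depth $CM$ and cost $CM^\tau(\log2M)^\alpha$;
\item if $q\ge2$ and $\delta>0$, depth $C\log 2M$ and cost $CM^{\tau+\delta}$.
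\end{enumerate}
\end{lemma}

\begin{proof}
List the breakpoints of the hats in increasing order. Add further points just to their right, to obtain $t_0<\dots<t_{M'}$ with $M'\le CM$ a power of two. Each hat equals $\Delta_k-\Delta_{k+1}$ for some $k$, and different hats use disjoint pairs of coordinates. By \eqref{eq:khin}, our map is $U\Delta(t)$ with
\[
\|U:\ell_{\bar q}^{M'}\to L^q(\Xi)\|\le\sqrt{2\kappa}\,(M')^{1/2-1/\bar q}\le CM^\tau .
\]
So (a) and (b) follow from Lemma \ref{lem:ramp}.

For (c), fix a power of two $B$ and take $M'=B^u$ instead. Here $\bar q=q$ and $\alpha=0$. Apply Lemma \ref{lem:ramp}(2), with $U$ the identity, to every $B^{u-1}$-th knot. It computes the $B$ coarse differences $y_a-y_b$ in $\ell_q^B$, with depth $B+1$ and a cost $C_1$ that does not depend on $B$. If $z=y_a-y_b$ and $a<k\le b$, then
\[
y_{k-1}-y_k=\sigma\big(z-(t_{k-1}-t_a)\big)-\sigma\big(z-(t_k-t_a)\big).
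\]
We can therefore repeat the construction on each coordinate, using Lemma \ref{lem:ops}(2). After $u$ rounds, we have $\Delta(t)\in\ell_q^{M'}$ with depth $u(B+1)$ and cost $C_1^u$. Choose $B$ with $C_1\le B^\delta$, and apply $U$.
\end{proof}

We now pass to $d$ variables. Put $D=d(\kappa+1)$, and fix an integer $\rho$ with $2\rho-2\ge\max\{n,(D+3)/2\}$. Let $\psi_0$ be the centered cardinal B-spline of order $2\rho$. It is even, nonnegative, of class $C^{2\rho-2}$ and supported on $[-\rho,\rho]$. Put
\[
\psi(x)=\prod_{i=1}^d\psi_0(x_i),\qquad Z_N=\ZZ^d\cap(-\rho,N+\rho)^d .
\]

\begin{definition}\label{def:att}
Let $\Lambda(M,N)$ and $\mathcal L(N)$ be positive functions, with $\mathcal L$ nondecreasing. We call $(\Lambda,\mathcal L)$ \emph{attainable} if the following holds. Let $1\le M\le N$ be integers, let $S\subset Z_N$ satisfy $\min\{|S|,N\}\le M$, and let
\[
g(x)=\sum_{k\in S}a_k\psi(x-k),\qquad|a_k|\le1 .
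\]
Then, for each $0<\eta<1$, there is a network $\phi$ with $\|g-\phi\|_{W^{1,\infty}((0,N)^d)}\le C\eta$ whose cost is at most $C\Lambda(M,N)$, depth at most $\mathcal L(N)$ and width at most $C(N/\eta)^C$.
\end{definition}

The set $S$ may have about $N^d$ elements. The next lemma shows that the cost is still that of at most $CN$ univariate hats.

\begin{lemma}\label{lem:bumps}
The following pairs are attainable:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\Lambda=M^{\tau+1/q}$ and $\mathcal L=3$;
\item $\Lambda=M^\tau(\log2M)^\alpha$ and $\mathcal L=CN$;
\item if $q\ge2$ and $\delta>0$, $\Lambda=M^\tau N^\delta$ and $\mathcal L=C\log 2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $D$ linear forms with integer coefficients by
\[
\pi_i(x)=x_i\quad(1\le i\le d),\qquad \pi_{d+j}(x)=\sum_{i=1}^dj^{i-1}x_i\quad(1\le j\le\kappa d).
\]
Fix an integer $R$ such that $|\pi_i(x)|\le R/2-1$ for all $i$ whenever $\|x\|_\infty\le\rho$. Split $S$ according to the residue of $k$ modulo $R$ and the sign of $a_k$. By Lemma \ref{lem:ops}(3), it suffices to treat each of the $2R^d$ parts. We will approximate on all of $\RR^d$, so after a translation and a change of sign we may assume that $S\subset R\ZZ^d$ and $0\le a_k\le1$. We divide the rest of the proof into three steps.

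\textbf{Step 1: labelling the cells.} The set $\pi_i(S)\subset R\ZZ$ has at most $\min\{|S|,CN\}\le CM$ elements. For each $i$, take $\kappa$-wise independent signs $(\zeta_{i,\nu})_{\nu\in\pi_i(S)}$, and let these $D$ families be independent. By Lemma \ref{lem:signs}, this can be done with $|\Xi|\le(CM)^{\kappa D}$. Put
\[
S^*=\{k\in R\ZZ^d:\pi_i(k)\in\pi_i(S)\text{ for all }i\},\qquad \xi_k=\prod_{i=1}^D\zeta_{i,\pi_i(k)}\quad(k\in S^*).
\]
The set $S^*$ is finite and contains $S$.

We claim that the signs $\xi_k$ are $\kappa$-wise independent. Let $A\subset S^*$ with $1\le|A|\le\kappa$, and fix $k\in A$. For $k'\ne k$, the number $\pi_{d+j}(k-k')$ is a nonzero polynomial in $j$ of degree less than $d$. Since $(\kappa-1)(d-1)<\kappa d$, some form $\pi_i$ separates $k$ from all other points of $A$. For this $i$, the product $\prod_{k'\in A}\zeta_{i,\pi_i(k')}$ reduces to a nonempty product of at most $\kappa$ distinct signs, so it has mean zero. Independence of the families gives $\EE\prod_{k'\in A}\xi_{k'}=0$.

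\textbf{Step 2: an exact formula.} Let $\theta(t)=(R/2-|t|)_+$, and define $v=(v_1,\dots,v_D)$ by
\[
v_i(x)=\sum_{\nu\in\pi_i(S)}\zeta_{i,\nu}\,\theta(\pi_i(x)-\nu).
\]
Fix an odd function $\chi\in C^\infty(\RR)$ with $\chi=1$ on $[1,\infty)$, and put
\[
\Gamma(z)=\prod_{i=1}^d\psi_0(R/2-|z_i|)\prod_{i=1}^D\chi(z_i),\qquad z\in\RR^D .
\]
The factor $\psi_0(R/2-|z_i|)$ vanishes for $|z_i|\le1$, so $\Gamma\in C^{2\rho-2}(\RR^D)$. We claim that
\begin{equation}\label{eq:label}
\Gamma(v(x))=\sum_{k\in S^*}\xi_k\psi(x-k).
\end{equation}
Choose $k\in R\ZZ^d$ with $\|x-k\|_\infty\le R/2$. For $i\le d$, we have $|v_i(x)|=R/2-|x_i-k_i|$ if $k_i\in\pi_i(S)$, and $v_i(x)=0$ otherwise. If $\|x-k\|_\infty>\rho$, both sides of \eqref{eq:label} therefore vanish. If $\|x-k\|_\infty\le\rho$, then $|\pi_i(x)-\pi_i(k)|\le R/2-1$ for all $i$. Hence $\chi(v_i(x))$ equals $\zeta_{i,\pi_i(k)}$ if $\pi_i(k)\in\pi_i(S)$, and zero otherwise. This proves \eqref{eq:label}.

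Define $Tu=\sum_{k\in S}a_k\EE[u\xi_k]\xi_k$. By Step 1 and \eqref{eq:khin}, $T$ has norm at most $\kappa$ on $L^q(\Xi)$. The $\xi_k$ are orthonormal, so
\[
w(x):=T\,\Gamma(v(x))=\sum_{k\in S}a_k\xi_k\psi(x-k).
\]
At most one term of this sum is nonzero at each $x$, and $\EE\sigma(\xi_k)=1/2$. Therefore
\begin{equation}\label{eq:exact}
g(x)=2\,\EE\,\sigma(w(x)).
\end{equation}

\textbf{Step 3: the network.} The function $\Gamma$ does not depend on $N$, $S$ or $(a_k)$. By Lemma \ref{lem:shallow}, there is a network $\widetilde\Gamma$ of depth $1$, cost at most $C$ and width at most $C\eta^{-4}$ which is within $\eta^2$ of $\Gamma$ in $W^{1,\infty}$, on an open ball containing $[-R/2,R/2]^D$. Put
\[
\phi(x)=2\,\EE\,\sigma\big(T\,\widetilde\Gamma(v(x))\big).
\]
The map $x\mapsto v(x)\in L^q(\Xi;\ell_q^D)$ is computed by Lemmas \ref{lem:hats} and \ref{lem:ops}(3). We apply $\widetilde\Gamma$ at each point of $\Xi$ by Lemma \ref{lem:ops}(2). Thus $\phi$ needs two more layers than the networks of Lemma \ref{lem:hats}, and its cost is larger by a constant factor. This gives the stated cost, depth and width.

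It remains to bound the error. Let $e=T\big((\widetilde\Gamma-\Gamma)(v)\big)$. At each point of $\Xi$, the map $v$ is $C$-Lipschitz. Since $T$ is bounded, $\EE|e|+\EE\|\nabla e\|_2\le C\eta^2$ for almost every $x$. By \eqref{eq:exact}, $|\phi-g|\le C\eta^2$. Next, a nonnegative function with bounded second derivatives satisfies $\|\nabla\psi\|_2^2\le C\psi$. Hence $\|\nabla w\|_2\le C|w|^{1/2}$. The indicators of $\{w>0\}$ and $\{w+e>0\}$ differ only where $|w|\le|e|$. So, almost everywhere,
\[
\|\nabla\sigma(w+e)-\nabla\sigma(w)\|_2\le\|\nabla e\|_2+C|e|^{1/2}.
\]
Taking expectations gives $\|\nabla(\phi-g)\|_2\le C\eta$.
\end{proof}

The next lemma turns an attainable pair into an approximation result for Sobolev functions.

\begin{lemma}\label{lem:scales}
Let $(\Lambda,\mathcal L)$ be attainable, $f\in\mathcal F_{d,n,p}$ and $J\in\NN$. There is a network $\phi$ of depth at most $\mathcal L(2^J)$ and width at most $C2^{CJ}$ such that $\|f-\phi\|_{W^{m,p}(\Omega)}\le C2^{-J(n-m)}$. Its cost is at most $CK_J$, where
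\begin{equation}\label{eq:KJ}
K_J=\sum_{j=0}^J2^{j(s_\infty-n)}H_j,\qquad H_j=\sum_{i=0}^j2^{-i/p}\Lambda(2^i,2^j).
\end{equation}
If $p=\infty$, one may take $H_j=\Lambda(2^j,2^j)$ instead.
\end{lemma}

\begin{proof}
Write $f=\sum_jg_j$ as in Lemma \ref{lem:spline}, with coefficient vectors $c_j$. The supports of the B-splines of one level have bounded overlap. Hence
\[
\|g_j\|_{W^{m,p}(\Omega)}\le C2^{j(m-d/p)}\|c_j\|_p\le C2^{-j(n-m)},
\]
and the levels $j>J$ contribute an error of at most $C2^{-J(n-m)}$.

Fix $j\le J$, and order the entries of $c_j$ by decreasing modulus. For $0\le i<j$, let $S_i$ be the set of indices of rank $2^i,\dots,2^{i+1}-1$. Let $S_j$ contain all the remaining indices. On $S_i$, we have $|c_{j,k}|\le2^{-i/p}\|c_j\|_p$. Divide the coefficients by this bound, and apply Definition \ref{def:att} with $M=2^i$, $N=2^j$ and $\eta=2^{-J(n+d+3)}$. The substitution $x\mapsto2^jx$ multiplies the cost and the $W^{1,\infty}$-error by at most $2^j$. So the part of $g_j$ indexed by $S_i$ is approximated with cost at most
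\[
C2^j2^{-i/p}\|c_j\|_p\Lambda(2^i,2^j)\le C2^{j(s_\infty-n)}2^{-i/p}\Lambda(2^i,2^j)
\]
and with $W^{1,\infty}(\Omega)$-error at most $C2^{J(1+d)}\eta$. There are at most $(J+1)^2$ parts, so their errors add up to at most $C2^{-Jn}$. We sum the networks by Lemma \ref{lem:ops}(3). If $p=\infty$, we may instead use a single set at each level, with $M=N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}(1) and Theorem \ref{thm:fixed}(1)]
For Theorem \ref{thm:deep}(1), use the pair (b) of Lemma \ref{lem:bumps}. The hypothesis says that $\tau\le1/p$. If $\tau<1/p$, then $H_j\le C$. If $\tau=1/p>0$, then $\alpha=0$ and $H_j\le j+1$. If $p=\infty$, then $q\le2$ and we may take $H_j\le C(j+1)^{2/q-1}$. In all cases, $H_j\le C(j+1)^\beta$.

For Theorem \ref{thm:fixed}(1), use the pair (a). Since $\sfix-s_\infty=(\tau+1/q-1/p)_+$, we get $H_j\le C2^{j(\sfix-s_\infty)}(j+1)^\beta$.

Thus, with $s=s_\infty$ and $s=\sfix$ respectively,
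\[
K_J\le C\sum_{j=0}^J2^{j(s-n)}(j+1)^\beta\le
\begin{cases}
C2^{J(s-n)}J^\beta,&n<s,\\
CJ^{1+\beta},&n=s,\\
C,&n>s.
\end{cases}
\]
In the first two cases, take the largest $J$ for which the resulting bound on the cost is at most $K$. In the third case, let $J\to\infty$.
\end{proof}

It remains to reduce the depth when $q<2$. We do this by folding the domain into a small cube of higher dimension. On that cube we can use Theorem \ref{thm:fixed}(1), because for $p=\infty$ its exponent does not depend on the dimension.

\begin{lemma}\label{lem:fold}
Let $1<q<2$ and $\delta>0$. Then the pair $\Lambda=N^\delta$, $\mathcal L=C\log2N$ is attainable.
\end{lemma}

\begin{proof}
Put $N'=N+2$. Split $S$ by residues modulo $4\rho$, and make an affine change of variables with ratio $4\rho$. It then suffices to approximate, on $[0,N']^d$, a function $g=\sum_kg_k$. Here $k\in\{0,\dots,N'-1\}^d$, the function $g_k$ is supported in $k+[\frac14,\frac34]^d$, and $\|g_k\|_{C^2}\le C$.

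For $P\in\NN$, let $z_P(t)=\operatorname{dist}(t,2P\ZZ)$. Let $B\ge2$ be a power of two. On $[0,BP]$, the function $z_P$ is a sum of $B/2$ adjacent hats $\theta_\nu$, so it equals $2\EE\sigma(\sum_\nu\zeta_\nu\theta_\nu)$. By Lemma \ref{lem:hats}(b), it is computed there with depth $C_1B$ and cost $C_1\log B$, where $C_1$ depends only on $q$. Fix $B$ with $C_1\log B\le B^{\delta/2}$. For $u=\lceil\log_BN'\rceil$, we have
\[
z_P=z_P\circ z_{BP}\circ\dots\circ z_{B^{u-1}P}.
\]
For inputs in $[0,N']$, the factor $z_{B^iP}$ is evaluated only on $[0,B^{i+1}P]$. Hence $z_P$ is computed on $[0,N']$ with bounded width, depth $C\log2N$ and cost $CN^{\delta/2}$.

Fix an integer $r\ge4/\delta$. By Bertrand's postulate, there are primes $P_1<\dots<P_r\le CN^{2/r}$ whose product exceeds $2(N')^2$. Define
\[
\Phi(x)=\big(z_{P_j}(x_i)\big)_{1\le i\le d,\,1\le j\le r}\in[0,P_r]^{dr}.
\]
Each $z_P$ maps an interval $[\nu,\nu+1]$, $\nu\in\ZZ$, isometrically onto another such interval. If $\nu$ and $\nu'$ give the same image, then $\nu+\frac12\equiv\pm(\nu'+\frac12)$ modulo $2P$. So $P$ divides $(\nu-\nu')(\nu+\nu'+1)$. For distinct $\nu,\nu'\in\{0,\dots,N'-1\}$, this integer is nonzero and has modulus less than $2(N')^2$. It cannot be divisible by all the $P_j$. Thus $\Phi$ maps distinct cells $k+[0,1]^d$ into distinct unit lattice cubes $Q_k\subset\RR^{dr}$.

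For $y\in Q_k$, let $x(y)$ be the point of $k+[0,1]^d$ with $z_{P_1}(x_i(y))=y_{i,1}$ for all $i$. Let $\omega$ be a smooth $1$-periodic function which equals one on $[\frac14,\frac34]$ and vanishes near the integers. Put
\[
G(y)=g_k(x(y))\prod_{i,j}\omega(y_{i,j})\quad\text{for }y\in Q_k,
\]
and $G=0$ outside these cubes. Then $\|G\|_{C^2}\le C$, and $g=G\circ\Phi$ on $[0,N']^d$.

The function $y\mapsto P_r^{-1}G(P_ry)$ has norm at most $CP_r$ in $W^{2,\infty}((0,1)^{dr})$. Apply Theorem \ref{thm:fixed}(1) in dimension $dr$, with $(n,m,p)=(2,1,\infty)$. Here $\sfix=1+1/q<2$. After scaling back, $G$ is within $\eta$ in $W^{1,\infty}((0,P_r)^{dr})$ of a network of depth $3$ and cost $CP_r\le CN^{\delta/2}$. By Lemma \ref{lem:scales}, its width is at most $C(N/\eta)^C$. Composing this network with the $C$-Lipschitz map $\Phi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}(2)]
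Put $\delta=(s-s_\infty)/2$. By Lemmas \ref{lem:bumps}(c) and \ref{lem:fold}, the pair $\Lambda=M^\tau N^\delta$, $\mathcal L=C\log2N$ is attainable for every $1<q<\infty$. Since $\tau\le1/p$, we get from \eqref{eq:KJ}
\[
K_J\le\sum_{j=0}^J2^{j(s-n)}2^{-j\delta}(j+1)\le C2^{J(s-n)_+}.
\]
The depth is at most $CJ$. Take the least $J\in\NN$ for which the error bound of Lemma \ref{lem:scales} is at most $\epsilon$.
\end{proof}

\begin{remark}\label{rem:bias}
Theorem \ref{thm:fixed} also holds for the smaller class defined, as in \cite{JWY,LY}, by $b_L=0$ and $\|A_L\|_q\prod_{\ell<L}\max\{\|(A_\ell,b_\ell)\|_q,1\}\le K$. Indeed, consider $x\mapsto N^{-1}\phi(Nx)$, with $\phi$ from Lemma \ref{lem:bumps}(a). Its first layer has $\mathcal O(M)$ neurons with bounded weights and biases. The bias vector of its second layer has bounded norm by Lemma \ref{lem:shallow}, and there are no other biases. So its cost bound is unchanged. To add such networks, with costs $K_i$, rescale their hidden layers so that $\|(A_\ell,b_\ell)\|_q\le1$, and give the neurons of the $i$-th network the weight $K_i/\sum_jK_j$. Each of the three joint hidden layers then has $\|(A_\ell,b_\ell)\|_q\le2$, and the output layer has norm at most $\sum_iK_i$.
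\end{remark}

\section{Proof of the lower bounds in Theorems \ref{thm:deep} and \ref{thm:fixed}}\label{sec:lower}

We use two test functions: a single bump, and an oscillation along a thin tube. Each satisfies $\|f\|_{W^{k,p}(\Omega)}\le Cc_0N^{k-n}$ for the integers $0\le k\le n+1$. By interpolation, each lies in $\mathcal F_{d,n,p}$ when the constant $c_0>0$ is small.

\begin{proof}[Proof of Theorem \ref{thm:deep}(3)]
Fix a nonzero $\varphi\in C_c^\infty(\Omega)$. For $N\ge1$, put $f(x)=c_0N^{d/p-n}\varphi(Nx)$. Let $\phi$ be any function that is $K$-Lipschitz for the $\ell_q$-norm. On the cube $(0,1/N)^d$, it is within $dK/N$ of a constant, and $|\partial_1\phi|\le K$. Since $\varphi$ is not constant and $\partial_1\varphi\ne0$, comparing $f$ and $\phi$ on this cube gives, for $m\in\{0,1\}$,
\[
\|f-\phi\|_{W^{m,p}(\Omega)}\ge cN^{m-n}-CKN^{m-1-d/p}=N^{m-n}\big(c-CKN^{n-s_\infty}\big).
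\]
Take $N=(C'K)^{1/(s_\infty-n)}$ with $C'$ large. This argument uses no relation between $p$ and $q$.
\end{proof}

At bounded depth, networks have more than one derivative along every line. Let $r=\min\{q,2\}$ and $0<t<1/r$. For $u\in W^{1+t,r}(0,1)$, define the seminorm
\[
[u]:=\Big(\int_0^1|u'(x)|^r\,dx+\int_0^1\!\!\int_0^1\frac{|u'(x)-u'(y)|^r}{|x-y|^{1+tr}}\,dx\,dy\Big)^{1/r}.
\]

\begin{lemma}\label{lem:reg}
If $\phi\in\mathcal{NN}_q(W,L,K)$ and $x'\in\RR^{d-1}$, then $[\phi(\cdot,x')]\le C^LK$.
\end{lemma}

\begin{proof}
For a vector of functions $\mathbf u=(u_i)$, put $[\mathbf u]=(\sum_i[u_i]^q)^{1/q}$. Adding a bias does not change this quantity. We claim that
\begin{equation}\label{eq:prop}
[A\mathbf u]\le\|A\|_q[\mathbf u]\qquad\text{and}\qquad[\sigma(\mathbf u)]\le C[\mathbf u].
\end{equation}
On the span of the $u_i$, we can write $[u]^q=\int|G(u)|^q\,d\nu(G)$, where $\nu$ is a positive measure on linear functionals. For $q\le2$, this is the definition. For $q>2$, the seminorm is Hilbertian, and a Gaussian measure will do. Integrating the inequality $\|AG(\mathbf u)\|_q^q\le\|A\|_q^q\|G(\mathbf u)\|_q^q$ gives the first claim.

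For the second claim, it suffices to consider one function $u$. If $u$ has no zero in $[0,1]$, then $\sigma(u)$ is $u$ or $0$. Otherwise $\|u\|_{L^r}\le\|u'\|_{L^r}$, so $u$ has an extension to $\RR$ with $W^{1+t,r}$-norm at most $C[u]$. Now apply Lemma \ref{lem:trunc} and the identity $\sigma(u)=(u+|u|)/2$.

The input $x_1\mapsto(x_1,x')$ has seminorm one. Applying \eqref{eq:prop} to each layer proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(2)]
The bound becomes stronger as $s$ increases. If $\sfix=s_\infty$, it follows from the first proof of this section. Otherwise $\sfix=1+(d-1)/p+1/r$, and we may assume that $s=1+(d-1)/p+t$ with $0<t<1/r$.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^{d-1})$, with $\varphi=1$ if $d=1$. For an integer $N\ge2$, put
\[
f(x_1,x')=c_0N^{(d-1)/p-n}\sin(2\pi Nx_1)\,\varphi(Nx').
\]
Let $h=1/(2N)$, $\Delta_h^2u(x)=u(x+2he_1)-2u(x+he_1)+u(x)$, and $V=(0,\frac12)\times(0,\frac1N)^{d-1}$. Since $\Delta_h^2f=4f$,
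\[
\|\Delta_h^2f\|_{L^1(V)}\ge cN^{(d-1)/p-n}N^{-(d-1)}.
\]
A univariate function $u$ satisfies
\[
\int_0^{1/2}|\Delta_h^2u|\,dx\le h\int_0^{3/4}|u'(x+h)-u'(x)|\,dx\le Ch^{1+t}[u].
\]
So Lemma \ref{lem:reg} gives, for $\phi\in\mathcal{NN}_q(W,L,K)$,
\[
\|\Delta_h^2\phi\|_{L^1(V)}\le C^LKN^{-1-t}N^{-(d-1)}.
\]
Finally, H\"older's inequality on the tube $(0,1)\times(0,\frac1N)^{d-1}$ gives
\[
\|\Delta_h^2(f-\phi)\|_{L^1(V)}\le CN^{-m}N^{-(d-1)(1-1/p)}\|f-\phi\|_{W^{m,p}(\Omega)}.
\]
Together, these three estimates on $V$ yield
\[
\|f-\phi\|_{W^{m,p}(\Omega)}\ge N^{m-n}\big(c-C^LKN^{n-s}\big).
\]
Take the least $N\ge2$ for which the bracket is at least $c/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:unit}}\label{sec:unit}

We follow two slopes through the network. We measure them by a norm on $\RR^2$ which decreases when a coordinate is shrunk, but is larger at $(1,-1)$ than at $(1,1)$. No Euclidean norm has both properties, but a subspace of $\ell_r^3$ does.

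\begin{lemma}\label{lem:F}
Let $1\le r<2$, $0<\lambda<1$ and
\[
F(a,b)=(\lambda+\lambda^{r-1})|a-b|^r+|a+\lambda b|^r+|\lambda a+b|^r .
\]
Then, for all $a,b\in\RR$ and $\theta,\theta'\in[0,1]$,
\[
F(\theta a,\theta'b)\le F(a,b)\qquad\text{and}\qquad F(a,b)\ge\Big|\frac{a-b}2\Big|^rF(1,-1).
\]
Moreover, $F(1,-1)>F(1,1)$ when $\lambda$ is small.
\end{lemma}

\begin{proof}
The function $F$ is convex, even, symmetric in $(a,b)$ and homogeneous of degree $r$. It is differentiable at $(1,0)$, and
\[
\partial_bF(1,0)=r\big(-(\lambda+\lambda^{r-1})+\lambda+\lambda^{r-1}\big)=0 .
\]
So, for each $a$, the convex function $b\mapsto F(a,b)$ has a minimum at $b=0$. This and the symmetry give the first inequality. The second follows from convexity and $F(a,b)=F(-b,-a)$. Finally, as $\lambda\to0$,
\begin{equation}\label{eq:ratio}
\frac{F(1,-1)}{F(1,1)}=\frac{2^{r-1}(\lambda+\lambda^{r-1})+(1-\lambda)^r}{(1+\lambda)^r}=1+(2\lambda)^{r-1}+\mathcal O(\lambda).
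\end{equation}
Since $r-1<1$, this exceeds one for small $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unit}]
By \eqref{eq:ratio}, $\gamma_q>1$. Put
\[
a=2\big(\phi(e_1)-\phi(e_1/2)\big),\qquad b=2\big(\phi(e_1/2)-\phi(0)\big).
\]
The difference quotients of the activation function lie in $[0,1]$. Hence
\[
a=A_LD_LA_{L-1}\cdots D_1(A_0e_1),\qquad b=A_LD_L'A_{L-1}\cdots D_1'(A_0e_1),
\]
where $D_\ell$ and $D'_\ell$ are diagonal matrices with entries in $[0,1]$. These products are scalars, so we may transpose them, and $\|A^{\mathsf T}\|_{q'}=\|A\|_q$. We do so if $q>2$. In either case, the pair $(a,b)$ is obtained from $(1,1)$ by operations of two kinds. The first applies the same matrix to both members of the pair, and the $\ell_r$ operator norms of these matrices have product at most $K$. The second applies to each member its own diagonal matrix with entries in $[0,1]$.

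For two vectors $u,v$, consider
\[
\sum_iF(u_i,v_i)=(\lambda+\lambda^{r-1})\|u-v\|_r^r+\|u+\lambda v\|_r^r+\|\lambda u+v\|_r^r .
\]
Applying a matrix $A$ to both vectors multiplies this quantity by at most $\|A\|_r^r$. By Lemma \ref{lem:F}, operations of the second kind do not increase it. Therefore
\[
\Big|\frac{a-b}2\Big|^rF(1,-1)\le F(a,b)\le K^rF(1,1).
\]
Optimizing over $\lambda$ gives $|a-b|\le2K/\gamma_q$. For $f$, the corresponding difference of slopes is $2$. It differs from $a-b$ by at most $8\|f-\phi\|_{L^\infty(\Omega)}$, and the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have found the optimal approximation exponent in $L^p$ and $W^{1,p}$ for ReLU networks constrained in an $\ell_q$ operator norm, $1<q<\infty$, at every fixed depth $L\ge3$. We have also found it at unrestricted depth when $1/p+1/q\ge1/2$, where it equals the exponent for all $K$-Lipschitz functions. In uniform approximation, the curse of dimensionality known for the row sum norm is absent from these exponents, although the widths and constants still depend on $d$. Exact universality at norm one holds only for the spectral norm.

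The main question left open is the range $1/p+1/q<1/2$ at unrestricted depth; see Remark \ref{rem:gap}. We also do not know whether, for $1<q<2$, a bounded $K$ suffices for the whole Lipschitz ball. Finally, we have not determined the exponent for two hidden layers, and we have not tried to minimize the width.

\appendix
\section{Auxiliary lemmas}

The first lemma is the $\ell_q$ version of the operations in \cite[Proposition 2.5]{JWY}. Direct sums of weighted spaces carry the $\ell_q$-sum of the norms.

\begin{lemma}\label{lem:ops}
Let $\phi_i$ be finitely many networks between weighted spaces, with costs at most $K_i>0$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item The composition $\phi_2\circ\phi_1$ has cost at most $K_1K_2$, and the depths add.
\item The map $(z_i)_i\mapsto(\phi_i(z_i))_i$ has cost at most $\max_iK_i$.
\item The map $x\mapsto(\phi_i(x))_i$ has cost at most $(\sum_iK_i^q)^{1/q}$. If the $\phi_i$ are real valued, then $\sum_i\phi_i$ has cost at most $\sum_iK_i$.
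\end{enumerate}
In \textnormal{(2)} and \textnormal{(3)}, the depth is the largest of the depths, and the widths add.
\end{lemma}

\begin{proof}
For (1), merge the two adjacent affine maps. For the rest, equalize the depths by inserting identity layers, which is possible because hidden layers are nonnegative. By positive homogeneity of $\sigma$, we may assume that the first matrix of $\phi_i$ has norm at most $K_i$ and the others have norm at most one. Block diagonal matrices give (2). Stacking the first matrices instead gives the first part of (3). For the sum, apply this to the networks $K_i^{-1/q'}\phi_i$, and then apply the functional with coefficients $K_i^{1/q'}$.
\end{proof}

Random variables $\xi_k$ with values $\pm1$ are \emph{$\kappa$-wise independent signs} if $\EE\prod_{k\in A}\xi_k=0$ whenever $1\le|A|\le\kappa$. The following facts are standard.

\begin{lemma}\label{lem:signs}
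Let $\kappa\ge\max\{q,q'\}$ be even. There are $M$ signs that are $\kappa$-wise independent on a probability space with at most $(2M)^\kappa$ points. Every finite family of $\kappa$-wise independent signs satisfies
\begin{equation}\label{eq:khin}
\Big\|\sum_kc_k\xi_k\Big\|_{L^q(\Xi)}\le\sqrt\kappa\,\|c\|_2,\qquad\big\|(\EE[u\xi_k])_k\big\|_2\le\sqrt\kappa\,\|u\|_{L^q(\Xi)} .
\end{equation}
\end{lemma}

\begin{proof}
Take a field of characteristic two with between $M$ and $2M$ elements. Evaluate a uniformly random polynomial of degree less than $\kappa$ at $M$ distinct points, and apply a nontrivial additive character. This gives the signs.

The $\kappa$-th moment of $\sum_kc_k\xi_k$ is the same as for fully independent signs. By Khintchine's inequality, the $L^\kappa$-norm of this sum is at most $\sqrt\kappa\|c\|_2$. The same bound then holds in $L^q$ and in $L^{q'}$. The latter gives the second inequality by duality.
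\end{proof}

The remaining lemmas are quoted from the literature. The first is the B-spline decomposition of DeVore and Popov \cite[Section 5]{DP}, combined with the embedding $W^{n,p}\subset B^n_{p,\infty}$.

\begin{lemma}\label{lem:spline}
Let $1\le p\le\infty$ and $0<n<2\rho-1$, and let $\psi$ and $Z_N$ be as in Section \ref{sec:upper}. Every $f\in\mathcal F_{d,n,p}$ has an expansion, convergent in $L^p(\Omega)$,
\[
f=\sum_{j\ge0}g_j,\qquad g_j(x)=\sum_{k\in Z_{2^j}}c_{j,k}\psi(2^jx-k),\qquad\|c_j\|_p\le C2^{j(d/p-n)}.
\]
\end{lemma}

The next lemma follows by scaling from the embedding theorem of \cite{MSX} and the sampling theorem of \cite{Sie}, both recorded in \cite[Lemmas 3.3 and 3.4]{LY}.

\begin{lemma}\label{lem:shallow}
Let $G\in C^k(\RR^D)$ with $k\ge(D+3)/2$, and let $\mathbb B\subset\RR^D$ be a ball. There is $C=C(G,\mathbb B)$ such that, for each $W\in\NN$, some function $G_W(z)=\sum_{i=1}^Wa_i\sigma(\omega_i\cdot z+b_i)$ satisfies
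\[
\sum_i|a_i|\le C,\qquad\|\omega_i\|_2+|b_i|\le C,\qquad\|G-G_W\|_{W^{1,\infty}(\mathbb B)}\le CW^{-1/2}.
\]
\end{lemma}

Giving the $i$-th neuron the weight $|a_i|$ shows that the cost of $G_W$, and the norm of its bias vector, are bounded independently of $W$.

The last lemma is due to Bourdaud and Meyer \cite{BM} and Oswald \cite{Osw}. Recall that $W^{1+t,r}=B^{1+t}_{r,r}$ for $0<t<1$.

\begin{lemma}\label{lem:trunc}
Let $1<r<\infty$ and $0<t<1/r$. There is $C=C(r,t)$ such that $\||u|\|_{W^{1+t,r}(\RR)}\le C\|u\|_{W^{1+t,r}(\RR)}$ for all real valued $u\in W^{1+t,r}(\RR)$.
\end{lemma}

\end{document}
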